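\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\newcommand{\topic}[1]{\smallskip\noindent\underline{\emph{#1:}}}
\newcommand{\step}[2]{\medskip\noindent\underline{#1) \textbf{\emph{#2:}}}}

\title{Fixed width treelike neural networks with periodic activations --\\ sharp capacity and the optimal width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the memory capacity of \emph{treelike committee machines} (TCM) with a fixed even number $d$ of hidden neurons. Stojnic \cite{Sto} bounded it from above by Random Duality Theory (RDT) and its partially lifted variant (pl RDT). He observed that his bounds for quadratic and ReLU activations decrease with $d$ and peak at $d=2$. Upper bounds alone cannot tell whether a wider network really stores less. We settle this for even periodic activations $\psi(gx)$ of large gain $g$. For every even $d$, the capacity per weight is
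\[
\log_2 g+\log_2\log_2 g+\log_2\big(e\sqrt{2\pi}\,P_d\big)+o(1),
\]
where $P_d$ is the area of the decision boundary in one period. The pl RDT bound is thus exact up to a vanishing \emph{additive} error, and comparing widths becomes a question of geometry. For the triangle wave it is the cube slicing problem, and two neurons beat all other even widths at once. For the cosine, two neurons beat each given larger width. We also construct an activation whose limiting capacity profile strictly decreases in $d$ and converges, and one for which two neurons are not optimal. The main work is the lower bound, which comes from a second moment argument that counts solution cells instead of measuring their volume.

\medskip\noindent\textbf{Index Terms: TCM neural networks; Capacity; Periodic activations; Lifted random duality; Second moment method.}
\end{abstract}

\section{Introduction}

One of the oldest quantitative questions about a neural network is how many labeled examples it can memorize. For a single neuron the answer is two per weight \cite{Cover,Wendel}. With a hidden layer the problem is no longer convex, and even a basic design question becomes hard: should a given number of weights be spread over few neurons or over many? We answer it, with sharp constants, for a family of treelike networks. We first describe the model.

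\subsection{Treelike networks -- mathematical basics}

\textbf{\emph{Architecture:}} We use the network of \cite{Sto}. Let $d$ be even and $n=dN$. The $\mu$-th input consists of $d$ blocks $X_{\mu j}\in\R^N$. Hidden neuron $j$ has a unit weight vector $z_j\in\R^N$ and sees only block $j$. With activation $f$, the output is the sign of
\begin{equation}\label{eq:net}
\sum_{j>d/2}f(X_{\mu j}\cdot z_j)-\sum_{j\le d/2}f(X_{\mu j}\cdot z_j).
\end{equation}
There are $n$ weights, whatever the width. The normalization $|z_j|=1$ is part of the model.

\smallskip\noindent\textbf{\emph{Memory capacity:}} Take $m=\lfloor\alpha n\rfloor$ inputs and labels $y\in\{\pm1\}^m$. They are \emph{memorized} if, for some weights, $y_\mu$ times \eqref{eq:net} is positive for every $\mu$. They are \emph{weakly memorized} if these products can all be made nonnegative. With $n\to\infty$, set
\[
c_-(d)=\sup\{\alpha:\min_y\PP(\text{memorized})\to1\},\qquad
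c_+(d)=\inf\{\alpha:\max_y\PP(\text{weakly memorized})\to0\}.
\]
Then $c_-\le c_+$. A formula for $c(d)$ is asserted for both, and $c(d)>c(d')$ means $c_-(d)>c_+(d')$. Our results therefore cover random labels, the all-ones labels of \cite{Sto}, and every rule for ties.

\subsection{Technical assumptions}

\textbf{\emph{Activation:}} We take $f(x)=\psi(gx)$, where the gain $g$ is large and $\psi$ is \emph{admissible}. This means that $\psi$ is continuous, even and $1$-periodic, and that outside a finite set $E=-E\subset\R/\Z$ it is smooth with $\psi'\ne0$. The cosine and the triangle wave are examples.

\smallskip\noindent\textbf{\emph{Data:}} The entries of $X$ are independent standard normals.

\smallskip\noindent\textbf{\emph{Conventions:}} The limit $n\to\infty$ is always taken first. The notation $o(n)$ and the phrase ``with high probability'' (w.h.p.) refer to it, while $o_g(1)$ tends to zero as $g\to\infty$. Constants $C,c>0$ may depend on $\psi$, $d$ and a fixed accuracy $\epsilon$, but not on $g$ or $n$. We write $x_-=\max(-x,0)$.

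\subsection{Prior work}

\topic{Rigorous upper bounds} Counting bounds for networks of sign neurons go back to \cite{MD}. Stojnic improved them by RDT and pl RDT \cite{StoSign}. In \cite{Sto}, the work closest to ours, he treated generic activations at fixed width. For the quadratic activation his pl RDT bound is $4.065$ at $d=2$ and $3.657$ at $d=4$. Tightness is proved there only for the linear activation, where the problem is convex.

\topic{Statistical physics and wide networks} Replica calculations indicate that the tree parity machine saturates the counting bound at large width \cite{BHK}. This is the nearest predicted analogue of our formula. TCMs of infinite width with generic activations are studied in \cite{BMZ,ZP,StoWide,AMZ}.

\topic{Variational formulas and algorithms} Variational formulas have recently been proved for the free energy of the spherical perceptron with a bounded continuous potential \cite{OAI}, and of non-convex multi-species spherical spin glasses \cite{CM}. Algorithmically achievable values for multi-index problems are expressed through stochastic control in \cite{MZ}. These works give optimization problems over functions. They do not evaluate TCM capacities or order them by width, and we do not use them.

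\topic{Periodic activations} For one neuron with \emph{binary} weights and a square wave activation, the capacity approaches the counting bound $1$ at high frequency \cite{SWP}. The calculation in \cite{Ben} finds that the capacity of an oscillating perceptron can grow without bound with the frequency.

\topic{Methods} Our upper bound applies the lifting idea of \cite{StoSign,Sto} to Gordon's inequality \cite{Gor}. The lower bound borrows several ideas. Second moments of critical points, and truncated second moments, were used for spherical spin glasses in \cite{Sub,HS}. Sign flipping comes from \cite{Wendel}, and the decomposition by nearest face is the one behind Steiner's formula \cite{SW}. Boosting a small probability by concentration is due to Frieze \cite{Fri}. Our final correction uses Kashin's representation \cite{LV}.

\subsection{Contributions}

Let $\T=(\R/\Z)^d$ and define
\[
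F(\theta)=\sum_{j>d/2}\psi(\theta_j)-\sum_{j\le d/2}\psi(\theta_j),\qquad
\Sigma=\{\theta\in\T:F(\theta)=0\},\qquad
\Lambda(x)=\log_2\big(e\sqrt{2\pi}\,x\log_2x\big).
\]
Let $P=P_d$ be the $(d-1)$-dimensional area of $\Sigma$.

\topic{Main results} \textbf{(i)} For every admissible $\psi$ and every even $d$ (Theorems \ref{thm:upper} and \ref{thm:main}),
\begin{equation}\label{eq:main}
\boxed{\,c(d)=\Lambda(gP_d)+o_g(1).\,}
\end{equation}
\textbf{(ii)} The pl RDT bound of \cite{Sto} is within $o_g(1)$ of the true capacity. The plain RDT bound is at least $g^2/d$ (Theorem \ref{thm:pl}).
\textbf{(iii)} By \eqref{eq:main}, $c(d)-c(d')\to\log_2(P_d/P_{d'})$. The width enters only through the constant term, which is why we need this much precision. Both effects seen in the bounds of \cite{Sto} occur for the true capacity, and neither holds for all activations (Table \ref{tab}).

These results concern large gain. They do not decide the best width for the non-periodic activations $x^2$ and $\max(x,0)$ evaluated in \cite{Sto}.

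\begin{table}[h]
\centering
\caption{The true capacity as a function of the even width $d$, for sufficiently large gain}\label{tab}
\smallskip
\begin{tabular}{lll}
\hline\hline
\textbf{Activation} & \textbf{Conclusion} & \textbf{Reference}\\
\hline
triangle wave & $c(2)>\sup_{d\ge4}c(d)+0.03$, but $P_4<P_6<\cdots$ & Theorem \ref{thm:tri}\\
exponential zigzag & $c(2)>c(4)>\dots>c(D)>\sup_{d>D}c(d)$, any given $D$ & Theorem \ref{thm:zig}\\
cosine & $c(2)>c(d)$, any given $d\ge4$ & Theorem \ref{thm:cos}\\
periodized square & $c(2)<c(d)$, any given sufficiently large $d$ & Theorem \ref{thm:cos}\\
\hline\hline
\end{tabular}
\end{table}

\section{Geometric description of network data processing}

Put $v_j=gz_j$ and $X_\mu v=(X_{\mu j}\cdot v_j)_{j\le d}$. Memorization means that $y_\mu F(X_\mu v)>0$ for all $\mu$. Only the \emph{phases} $X_\mu v\bmod1$ matter. By Poisson summation, for $s\ge1$,
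\begin{equation}\label{eq:wrap}
\text{the density of }\mathcal N(0,s^2)\bmod 1\text{ lies between }\exp(-e^{-s^2})\text{ and }\exp(e^{-s^2}).
\end{equation}

Let $\Sigma^\circ$ be the set of points of $\Sigma$ with no coordinate in $E$. It is a nonempty smooth hypersurface across which $F$ changes sign. Its unit normal $\nu=\nabla F/|\nabla F|$ has no zero component. Permutations within either half of the coordinates preserve $F$, and exchanging the halves negates $F$. These symmetries act transitively on the coordinates. The map $\theta\mapsto-\theta$ preserves $F$, and $\nu(-\theta)=-\nu(\theta)$.

\begin{lemma}[Boundary layer]\label{lem:geo}
We have $0<P<\infty$, the set $\Sigma\setminus\Sigma^\circ$ has zero area, $\vol\{F>0\}=\vol\{F<0\}=\frac12$, and $\int_\Sigma\nu_j^2=P/d$. For $p\in(0,\infty)^d$, let $\dist_p$ be the distance given by the norm $(\sum_jx_j^2/p_j)^{1/2}$. Then, as $t\downarrow0$,
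\[
\vol\{\theta:\dist_p(\theta,\{\pm F\ge0\})\le t\}=\frac12+t\int_\Sigma\Big(\sum_jp_j\nu_j^2\Big)^{1/2}+o(t).
\]
\end{lemma}

\begin{proof}
The set $E$ cuts $\T$ into finitely many boxes, on each of which $F$ is strictly monotone in every coordinate. After reflecting coordinates, no two points of $\Sigma$ in a box are comparable coordinatewise. They therefore form a Lipschitz graph over a subset of the hyperplane orthogonal to $(1,\dots,1)$. So $\Sigma$ is closed and rectifiable, with finite area. Each slice $\Sigma\cap\{\theta_j=\text{const}\}$ has zero area by Fubini's theorem. The symmetries give the two volumes and $\int\nu_j^2$.

The Minkowski content of a closed rectifiable set equals its area \cite[3.2.39]{Fed}. Thus the $t$-neighborhood of $\Sigma$ has volume $2Pt+o(t)$. Compact pieces of $\Sigma^\circ$ show that each side receives at least $Pt-o(t)$, so each receives $Pt+o(t)$. For general $p$, rescale the coordinates and repeat the argument.
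\end{proof}

The next lemma says that a proper subset of the neurons knows strictly less than its share of the label. We will use it to rule out pairs of solutions that agree in only some branches.

\begin{lemma}[Partial information]\label{lem:info}
Let $Q$ be the uniform law on $\{F>0\}$ or on $\{F<0\}$. For $K\subset[d]$, let $I(K)$ be the relative entropy of the $K$-marginal of $Q$ with respect to Lebesgue measure. If $\emptyset\ne K\ne[d]$, then $I(K)<\frac{|K|}d\log2$.
\end{lemma}

\begin{proof}
It suffices to treat $\{F>0\}$. Put $h=d/2$, and write $I(a,b)$ when $K$ has $a$ and $b$ elements in the two halves. Then $I(h,h)=\log2$. The marginal density of one half, evaluated at a uniform point, is uniformly distributed on $[0,2]$. Hence $I(h,0)=I(0,h)=\log2-\frac12$.

Assume $a\ge b$; the other case is the same. Entropy is submodular, so $I$ is supermodular. In particular $I(\cdot,0)$ and $I(h,\cdot)$ are convex, and
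\[
I(a,b)\le I(a,0)+I(h,b)-I(h,0)\le\frac ah\Big(\log2-\frac12\Big)+\frac b{2h}
=\frac{a+b}d\log2-\frac{a-b}d(1-\log2).
\]
This settles $a>b$. If $0<a=b<h$, equality would force $I(h,\cdot)$ to be affine. The coordinates of the second half would then be conditionally independent given the first half. Conditionally, however, they are uniform on a set $\{\sum_j\psi(\theta_j)>t\}$. With positive probability $t$ is just above $h\min\psi$. In that case all one-dimensional marginals have positive density, although the set does not have full measure. This is a contradiction.
\end{proof}

\section{Partially lifted RDT based capacity upper bound}

We derive the upper bound directly, because we will need a version that is uniform in $d$.

\step{1}{Algebraic characterization} Let $X_j$ be the $m\times N$ data matrix of branch $j$. Let $\mathcal A$ be the set of $q\in\R^{m\times d}$ whose rows satisfy $y_\mu F(gq_\mu)\ge0$. We index rows by $\mu$ and columns by $j$. Weak memorization means that $X_jz_j=q_j$ for all $j$, for some unit vectors $z_j$ and some $q\in\mathcal A$.

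\step{2}{The lifted random dual} Let $G\in\R^{m\times d}$ have independent standard normal entries, and set $\mathcal D=\inf_{q\in\mathcal A}\sum_j|G_j-q_j|$.

\begin{lemma}[Lifted dual]\label{lem:dual}
For $\beta>1$ and $c_3=\beta-1/\beta$,
\[
\PP(\text{weakly memorized})\le e^{o(n)}(\beta\sqrt e)^n\,\E e^{-c_3\sqrt N\mathcal D}.
\]
\end{lemma}

\begin{proof}
Gordon's inequality \cite{Gor} concerns centered Gaussian arrays $U,U'$ with $\E U_{ia}U_{i'b}\ge\E U'_{ia}U'_{i'b}$, with equality when $i=i'$. It states that $\PP(\forall i\,\exists a:U_{ia}\ge t_{ia})\ge\PP(\forall i\,\exists a:U'_{ia}\ge t_{ia})$. Take $i=(z,q)$, take $a=(j,\lambda)$ with $\lambda$ a unit vector in $\R^m$, and set
\[
U_{ia}=\lambda\cdot X_jz_j+\gamma_j,\qquad U'_{ia}=\lambda\cdot G_j+h_j\cdot z_j,\qquad t_{ia}=\lambda\cdot q_j-t.
\]
Here $\gamma_j\in\R$ and $h_j\in\R^N$ are independent standard Gaussians. The difference of covariances is $(1-\lambda\cdot\lambda')(1-z_j\cdot z_j')$ within a branch and zero across branches. Passing to complements, after the usual approximation by finite index sets, gives
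\[
\PP(\text{weakly memorized})\,\PP(\gamma_1<-t)^d\le\PP\Big(|h_j|\ge t\ \ \forall j,\quad\sum_j(|h_j|-t)\ge\mathcal D\Big).
\]
Choose $t=\beta\sqrt N$, so that $t-N/t=c_3\sqrt N$. For $x\ge0$, the density of $|h_j|$ at $t+x$ is at most
\[
\frac{2^{1-N/2}}{\Gamma(N/2)}\,t^{N-1}e^{-t^2/2}\,e^{-c_3\sqrt Nx-x^2/2}.
\]
By Stirling's formula, $\E[e^{c_3\sqrt N(|h_j|-t)};|h_j|\ge t]\le e^{o(n)}(\beta\sqrt e)^Ne^{-t^2/2}$. Now apply Markov's inequality given $G$, and use $\PP(\gamma_1<-t)=e^{-t^2/2+o(n)}$.
\end{proof}

\step{3}{Handling the lifted dual}

\begin{lemma}[Small distance criterion]\label{lem:crit}
Suppose $\mathcal D^2\ge d\min_\zeta\sum_\mu\zeta_\mu^2$, where $\zeta$ ranges over a family of random vectors whose size is finite and independent of $n$. Suppose that each $\zeta$ has independent nonnegative entries with
\[
\PP(g\zeta_\mu\le t)\le\tfrac12+P't+C't^2\qquad(t\ge0).
\]
If this holds for all $y$, then $c_+(d)\le\Lambda(gP')+o_g(1)$. The error depends only on $gP'$ and $C'/P'^2$.
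\end{lemma}

\begin{proof}
Integrating the hypothesis gives, for $x>0$,
\begin{equation}\label{eq:Ix}
\E e^{-\zeta_\mu^2/(2x^2)}\le\tfrac12+\sqrt{\pi/2}\,P'gx+2C'g^2x^2\le\tfrac12\exp\big(\sqrt{2\pi}P'gx+4C'g^2x^2\big).
\end{equation}
Take $\alpha=\Lambda(gP')+\epsilon$, $c_3=\sqrt{2\pi}P'g\alpha$ and $\delta=2C'/(\pi P'^2\alpha)$. Put $U=c_3(\sum_\mu\zeta_\mu^2/n)^{1/2}$. Chernoff's bound with $x=\sqrt u/c_3$ gives
$\PP(U\le u)\le2^{-m}e^{n(u/2+\sqrt u+\delta u)}$. Hence
\[
\E e^{-nU}=n\int_0^\infty e^{-nu}\PP(U\le u)\,du\le2^{-m}e^{n/(2-4\delta)+o(n)}.
\]
Since $c_3\sqrt N\mathcal D\ge n\min_\zeta U$, Lemma \ref{lem:dual} rules out weak memorization as soon as
\begin{equation}\label{eq:cond}
\alpha\log2>\log\beta+\frac12+\frac1{2-4\delta}.
\end{equation}
As $g\to\infty$, the right side is $\log(ec_3)+o_g(1)$ and the left side is $\log(ec_3)+\epsilon\log2+o_g(1)$.
\end{proof}

\begin{theorem}[Capacity upper bound]\label{thm:upper}
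For admissible $\psi$ and even $d$, $c_+(d)\le\Lambda(gP_d)+o_g(1)$.
\end{theorem}

\begin{proof}
For numbers $D_j\ge0$ that are not all zero, $(\sum_jD_j)^2=d\sum_jD_j^2/p_j$, where $p_j=dD_j/\sum_iD_i$ and $0/0=0$. Round each $p_j$ up to a positive multiple of $\epsilon$. This leaves finitely many vectors $p$, each with $\sum_jp_j\le(1+\epsilon)d$. Taking $D_j=|G_j-q_j|$ yields $\mathcal D^2\ge d\min_p\sum_\mu\zeta_\mu^2$, where $g\zeta_\mu=\dist_p(gG_\mu,\{y_\mu F\ge0\})$.

Exchanging the halves shows that $\PP(\zeta_\mu=0)=\frac12$. Jensen's inequality gives $\int_\Sigma(\sum_jp_j\nu_j^2)^{1/2}\le P\sqrt{1+\epsilon}$. By Lemma \ref{lem:geo} and \eqref{eq:wrap}, Lemma \ref{lem:crit} applies for large $g$, with $P'=(1+\epsilon)P$ and $C'$ independent of $g$.
\end{proof}

We next evaluate the bounds of \cite{Sto}. Let $g\zeta$ be the Euclidean distance from $gG_\mu$ to $\{F\ge0\}$. The plain RDT bound is $\hat c=1/\E\zeta^2$. The pl RDT bound $\bar c$ \cite[Theorem 3]{Sto} is the infimum of the $\alpha$ for which
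\begin{equation}\label{eq:pl}
\sup_{c_3>0}\inf_{\gamma>0}\Big(\frac{c_3}2+\gamma-\frac\alpha{c_3}\log\E e^{-\frac{c_3}{4\gamma}\zeta^2}-\gamma_s+\frac1{2c_3}\log\Big(1-\frac{c_3}{2\gamma_s}\Big)\Big)>0,
\qquad\gamma_s=\frac{c_3+\sqrt{c_3^2+4}}4.
\end{equation}

\begin{theorem}[Value of the RDT bounds]\label{thm:pl}
We have $\hat c\ge g^2/d$ and $\bar c=\Lambda(gP_d)+o_g(1)$.
\end{theorem}

\begin{proof}
The first claim follows from $g\zeta\le\sqrt d$. For the second, substitute $c_3=\beta-1/\beta$ and $x^2=2\gamma/c_3$, and put $I_Q(x)=\E e^{-\zeta^2/(2x^2)}$. The objective in \eqref{eq:pl}, multiplied by $c_3$, becomes
\[
\tfrac12c_3^2x^2-\tfrac12(1-\beta^{-2})-\log\beta-\alpha\log I_Q(x).
\]
With the choices made in Lemma \ref{lem:crit}, \eqref{eq:Ix} and \eqref{eq:cond} show that its infimum over $x$ is positive. This bounds $\bar c$ from above.

Now let $\alpha=\Lambda(gP)-\epsilon$. For any $\beta$, choose $x=(\beta^2-1)^{-1/2}$ and put $s=gx$. The expression becomes $-\frac12\log(1+g^2/s^2)-\alpha\log I_Q(x)$. Fix a small $s_0$ and a large $s_1$. For large $g$ the expression is negative in each of three ranges.
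\begin{itemize}
\item If $s\le s_0$, Lemma \ref{lem:geo} gives $I_Q\ge\frac12\exp(2^{-\epsilon/2}\sqrt{2\pi}Ps)$. Maximizing over $s$ bounds the expression by $\alpha\log2-\log(2^{-\epsilon/2}e\sqrt{2\pi}Pg\alpha)<0$.
\item If $s_0\le s\le s_1$, then $I_Q\ge\frac12+c$, so $-\alpha\log I_Q\le(1-c')\log g$ for some $c'>0$.
\item If $s\ge s_1$, then $-\log I_Q\le d/(2s^2)$, while $s^2\log(1+g^2/s^2)\ge s_1^2\log(1+g^2/s_1^2)>\alpha d$.\qedhere
\end{itemize}
\end{proof}

\step{4}{Checking tightness} RDT can complete this step when the problem is convex. Ours is not, and the next section gives a different argument.

\section{Cell counting based capacity lower bound}

\begin{theorem}[Memory capacity]\label{thm:main}
For admissible $\psi$ and even $d$, $c_-(d)\ge\Lambda(gP_d)-o_g(1)$. Consequently \eqref{eq:main} holds.
\end{theorem}

The proof occupies this section. It is guided by the following picture. At large gain the solutions form small, nearly polyhedral cells, and the expected number of cells is about $(e\sqrt{2\pi}\alpha gP)^n2^{-m}$. This equals one near $\alpha=\Lambda(gP)$. To count a cell regardless of its size, we put weight on the points within a distance $R$ of it. We choose $R$ much larger than a cell, but small enough for the constraints to be almost linear.

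\step{1}{Setup} Fix $\epsilon>0$, let $g$ be large, and put $\alpha=\Lambda(gP)-\epsilon$. Note that $g\le2^\alpha$. Set
\[
R=\alpha^{-0.95},\qquad r=\alpha^{-0.97},\qquad\kappa=\alpha^{-1.05},\qquad\eta=\alpha^{-1.2}.
\]
Split the coordinates of each branch as $N=N'+1+N''$, with $N''=\lfloor\alpha^{-1.1}N\rfloor$. The weight vector will have norm $g'=(g^2-\alpha^2-\eta^2)^{1/2}$ on the first block, value $\alpha$ on the middle coordinate, and norm $\eta$ on the last block. The last block is used only in Step 5.

From now on $X$ denotes the data of the first blocks. Let $V$ be the product of $d$ spheres of radius $g'$ in $\R^{N'}$, with uniform probability measure $\pi_V$ and dimension $\ell=d(N'-1)$. The middle coordinates add a shift $b\in\T^m$ to the phases. By \eqref{eq:wrap}, its density lies between $\Gamma_n^{-1}$ and $\Gamma_n$, where
\[
\Gamma_n=\exp(md\,e^{-\alpha^2}).
\]
Until Step 5 we take $b$ to be exactly uniform.

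Write $X=Y+Y'$, where $Y$ and $Y'$ are independent and have independent centered Gaussian entries of variances $1-\alpha^{-4}$ and $\alpha^{-4}$. W.h.p., as maps into $\R^{md}$,
\begin{equation}\label{eq:op}
\|X\|\le3\sqrt m,\qquad\|Y'\|\le3\alpha^{-2}\sqrt m.
\end{equation}

Let $\rho_\mu$ be the signed distance to $\Sigma$, positive where $y_\mu F>0$. It is $1$-Lipschitz. Put $A_\mu(t)=\{\rho_\mu\ge t\}$, so that $|\vol A_\mu(t)-\frac12|\le C|t|$ by Lemma \ref{lem:geo}. We call $v\in V$ a \emph{near-solution} if
\[
H(v):=\sum_\mu\dist\big(b_\mu+X_\mu v,\,A_\mu(\kappa)\big)^2\le n\alpha^{-3.7}.
\]

Let $\Sigma'$ consist of the points of $\Sigma$ whose coordinates all lie at least a fixed small distance from $E$. This set is compact and invariant under all the symmetries. We choose the distance so that its area satisfies $P'\ge2^{-\epsilon/2}P$. Put $\nu_\mu=y_\mu\nu$.

The tubular neighborhood theorem gives $t_0>0$ with the following properties. The map $(\sigma,t)\mapsto\sigma+t\nu_\mu(\sigma)$ is injective on $\Sigma'\times[-t_0,t_0]$ and has Jacobian at least $e^{-C|t|}$. On this set,
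\begin{equation}\label{eq:taylor}
\big|\rho_\mu(\sigma+t\nu_\mu(\sigma)+\Delta)-t-\nu_\mu(\sigma)\cdot\Delta\big|\le C|\Delta|^2\qquad\text{for all }\Delta\in\R^d.
\end{equation}
For large $\Delta$ this follows from the Lipschitz bound. Also, $\dist(\cdot,A_\mu(\kappa))=(\rho_\mu-\kappa)_-$ in a fixed neighborhood of $\Sigma'$.

Let $\chi(\tau)=t_0\tanh(\tau/t_0)$, so that $|\chi(\tau)-\tau|\le C\tau^2$. We parametrize the open tube $\mathcal U$ by
\begin{equation}\label{eq:tube}
\theta=\sigma+\chi(\tau)\nu_\mu(\sigma),\qquad(\sigma,\tau)\in\Sigma'\times\R.
\end{equation}
The Jacobian is at least $e^{-C|\tau|}$. We write $\sigma(\theta)$ and $\tau_\mu(\theta)$ for the coordinates of $\theta\in\mathcal U$.

\step{2}{Planting a cell} Fix $v\in V$ and $Y$. Let $T_v$ be the tangent space of $V$ at $v$, and put $k=\ell-\lceil n^{3/4}\rceil$. We generate phases $\theta\in\T^m$ by the following experiment.
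\begin{enumerate}
\item[(a)] Choose a uniform $k$-element set $S\subset[m]$. For $\mu\in S$, choose independent uniform points $\sigma_\mu\in\Sigma'$. Define $a_\mu\in T_v$ by $a_\mu\cdot u=\nu_\mu(\sigma_\mu)\cdot Y_\mu u$ for $u\in T_v$. These vectors are almost surely linearly independent.
\item[(b)] Choose $u=\sum_{\mu\in S}\lambda_\mu a_\mu$ uniformly in the ball of radius $R$ of their span. Whenever $\lambda_\mu<0$, replace $\sigma_\mu$ by $-\sigma_\mu$. This negates $a_\mu$, so now all $\lambda_\mu>0$. Put $\Delta_\mu=Y_\mu u$ for $\mu\in[m]$.
\item[(c)] For $\mu\in S$, let $\theta_\mu$ have tube coordinates $\sigma_\mu$ and $\tau_\mu=\kappa-a_\mu\cdot u$. For $\mu\notin S$, let $\theta_\mu=\theta^*_\mu-\Delta_\mu$, where the $\theta^*_\mu$ are independent and uniform on $A_\mu(2\kappa)$.
\end{enumerate}
Let $\mathcal J=\det(a_\mu\cdot a_{\mu'})_{\mu,\mu'\in S}^{1/2}$. For a large constant $C_0$, call the outcome \emph{regular} if
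\[
\mathcal J\ge e^{-n/\alpha}(N'/e)^{\ell/2},\qquad
\sum_{\mu\in S}|\Delta_\mu|^4\le C_0nR^4,\qquad
\sum_{\mu\le m}|\Delta_\mu|^4\le C_0mR^4.
\]

\begin{lemma}[Regularity]\label{lem:reg}
For large $n$, the outcome is regular with probability at least $3/4$ over $Y$ and the experiment.
\end{lemma}

\begin{proof}
The sign changes in (b) affect none of the three conditions. A uniform point of a $k$-dimensional ball of radius $R$ satisfies $\E(x\cdot u)^4\le3|x|^4R^4/k^2$. Hence $\E|\Delta_\mu|^4\le CR^4$ given $S$, and Markov's inequality handles the last two conditions.

For $\mathcal J$, we work before the sign changes and rescale $Y$ to unit variance. This changes $\mathcal J$ by a factor of at most $e^{n/\alpha^4}$. Enumerate the vectors as $a_1,\dots,a_k$. They are independent and identically distributed: each is a standard Gaussian vector of $T_v$ whose $j$-th block is multiplied by $\nu_j(\sigma)$.

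Let $\Pi$ be the projection of $T_v$ onto the orthogonal complement of $a_1,\dots,a_i$. Let $t_j=\tr(\Pi\Pi_j)$, where $\Pi_j$ projects onto block $j$. By the transitive symmetry, $\E t_j=(\ell-i)/d$. Replacing one vector changes $t_j$ by at most $1$. Given $\Pi$ and $\sigma_{i+1}$, the variable $|\Pi a_{i+1}|^2$ is a Gaussian quadratic form with operator norm at most $1$ and mean $\sum_j\nu_j(\sigma_{i+1})^2t_j$. The inequalities of McDiarmid and Bernstein give
\[
\PP\big(\big||\Pi a_{i+1}|^2-(\ell-i)/d\big|>2n^{2/3}\big)\le Ce^{-cn^{1/3}}.
\]
For $i<k$ we have $\ell-i\ge n^{3/4}$. So, w.h.p., Gram--Schmidt gives $\mathcal J^2=e^{o(n)}\prod_{i<k}\frac{\ell-i}d=e^{o(n)}(N'/e)^\ell$.
\end{proof}

Let $q_{v,Y}$ be the density on $\T^m$ of the law of $\theta$ restricted to regular outcomes. Its integral is at most $1$. The next lemma is where the sharp constant enters.

\begin{lemma}[Density bound]\label{lem:dens}
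For large $g$ and then large $n$,
\[
\sup_{v,Y}\|q_{v,Y}\|_\infty\cdot\sup_{v^*\in V}\pi_V\{w:|w-v^*|\le R+r\}\le1.
\]
\end{lemma}

\begin{proof}
\emph{One set $S$.} Given $S$ and $\theta$, the tube coordinates determine $\sigma_\mu$ and $a_\mu\cdot u$ for $\mu\in S$. These determine $u$, and then $\theta^*$. So at most one outcome with this $S$ produces $\theta$.

Let $\omega_k$ be the volume of the unit ball of $\R^k$. After the sign changes, $(\sigma,u)$ has density $2^k/(P'^k\omega_kR^k)$ on its support. For fixed $\sigma$, the map $u\mapsto(\tau_\mu)_{\mu\in S}$ has Jacobian $\mathcal J$. The remaining phases are translates of the $\theta_\mu^*$. Thus a regular outcome contributes at most
\begin{equation}\label{eq:one}
\binom mk^{-1}\frac{2^k}{P'^k\omega_kR^k}\cdot\frac{e^{C\sum_S|\tau_\mu|}}{\mathcal J}\cdot\Big(\frac12-C\kappa\Big)^{-(m-k)}
\le\frac{2^m\,e^{o_g(1)n}}{(e\alpha P')^\ell\,\omega_\ell R^\ell\,(N'/e)^{\ell/2}}
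\end{equation}
to the density. Here we used $\sum_S|\tau_\mu|\le CnR$, $m\kappa=o_g(1)n$, $\binom mk\ge(m-k)^k/k!$ and $(\ell-k)\log n=o(n)$.

\emph{The number of sets $S$.} Call $\mu\notin S$ \emph{exceptional} if $\theta_\mu\in\mathcal U$ and $\tau_\mu(\theta_\mu)+\nu_\mu(\sigma(\theta_\mu))\cdot\Delta_\mu\le\kappa$. We claim that then $|\Delta_\mu|^2\ge c\kappa$.

To see this, assume $|\Delta_\mu|^2\le\kappa$ and write $\tau=\tau_\mu(\theta_\mu)$. We have $\tau\le\kappa+|\Delta_\mu|$ and $\chi(\tau)=\rho_\mu(\theta_\mu)\ge-|\Delta_\mu|$. So $|\tau|\le C(\kappa+|\Delta_\mu|)$. Now \eqref{eq:taylor} gives
$2\kappa\le\rho_\mu(\theta^*_\mu)\le\kappa+C(\kappa^2+|\Delta_\mu|^2)$, which proves the claim.

A regular outcome therefore has at most $CmR^4/\kappa^2\le Cn\alpha^{-0.7}$ exceptional indices. There are $e^{o_g(1)n}$ subsets $S'\subset[m]$ of at most that size. Given $\theta$ and the exceptional set $S'$, consider the polyhedron
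\[
\big\{u'\in T_v:\ \tau_\mu(\theta_\mu)+\nu_\mu(\sigma(\theta_\mu))\cdot Y_\mu u'\ge\kappa\ \text{ for all }\mu\notin S'\text{ with }\theta_\mu\in\mathcal U\big\}.
\]
It contains $u$. The constraints active at $u$ are exactly those in $S$, and $u$ is a positive combination of their normals $a_\mu$. So $u$ is the unique point of least norm in the polyhedron. It follows that $\theta$ and $S'$ determine $S$. Hence the right side of \eqref{eq:one} also bounds $\|q_{v,Y}\|_\infty$, after enlarging $o_g(1)$.

\emph{The product.} The area of $V$ is $e^{o(n)}(g'\sqrt{2\pi e/N'})^\ell$. Projecting onto the tangent space shows that a ball of radius $R+r$ in $V$ has area at most $2\omega_\ell(R+r)^\ell$. Since $r/R\to0$ and $g'/g\to1$, the product in the lemma is at most
\[
\frac{2^m\,e^{o_g(1)n}}{(e\sqrt{2\pi}\,\alpha P'g)^\ell}
\le\Big(\frac{2^\alpha\,e^{o_g(1)}}{e\sqrt{2\pi}\,\alpha P'g}\Big)^n
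\le\big(2^{-\epsilon/2}e^{o_g(1)}\big)^n\le1.
\]
The first inequality uses $(n-\ell)\log g\le Cn\alpha^{-0.1}$.
\end{proof}

\step{3}{Isolating the planted cell} For $\xi\in(\R^{N'})^d$, put $H^*(\xi)=\sum_{\mu\notin S}\rho_\mu(\theta^*_\mu+X_\mu\xi)_-^2$. Note that $S$ and $\theta^*$ are independent of $X$.

\begin{lemma}[Isolation]\label{lem:iso}
W.h.p., $H^*(\xi)>n\alpha^{-3}$ for every $\xi$ with $|\xi|\ge r$, $\max_j|\xi_j|\le2g$ and $\min_j|\xi_j|\le\alpha^4$.
\end{lemma}

\begin{proof}
Condition on $S$. Take an $\alpha^{-2}$-net of the ball of radius $2g$ in $\R^{N'}$, with all norms in $\alpha^{-3}\Z$. It can be chosen with at most $g^N\alpha^{CN}$ points, of which at most $\alpha^{CN}$ have norm at most $2\alpha^4$. Use this net in each block. By \eqref{eq:op}, a violation of the lemma yields a net point $\xi$ with
\[
H^*(\xi)\le Cn\alpha^{-3},\qquad|\xi|\ge r/2,\qquad J:=\{j:|\xi_j|>2\alpha^4\}\ne[d].
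\]
For fixed $\xi$, the vectors $Z_\mu=X_\mu\xi$ are independent, with independent $\mathcal N(0,|\xi_j|^2)$ coordinates.

\emph{Case $J=\emptyset$.} Put $s=\min(|\xi|,1)$. We claim that
\begin{equation}\label{eq:flip}
\PP\big(\rho_\mu(\theta^*_\mu+Z_\mu)\le-cs\big)\ge cs.
\end{equation}
First let $s\le s_0$, where $s_0$ is a small constant. Since $s\ge2\kappa$, with probability at least $cs$ we have $\theta_\mu^*=\sigma+t\nu_\mu(\sigma)$ for some $\sigma\in\Sigma'$ and $t\in[s,2s]$. The components of $\nu$ are bounded away from zero on $\Sigma'$. So, with conditional probability at least $c$, we have $\nu_\mu(\sigma)\cdot Z_\mu\le-4s$ and $|Z_\mu|\le Cs$. Then \eqref{eq:taylor} gives \eqref{eq:flip}.

If $s>s_0$, choose $j$ with $|\xi_j|\ge s_0/\sqrt d$. Since $\nu_j\ne0$, there is a ball in $\{\rho_\mu>c\}$ that some shift $te_j$ carries into $\{\rho_\mu<-c\}$. A centered Gaussian mod $1$ lies in a given neighborhood of $0$ with probability bounded below, whatever its variance. The $j$-th coordinate of $Z_\mu\bmod1$ has density bounded below. So, with probability at least $c$, the point $\theta^*_\mu$ is within half a radius of the center of the ball and $Z_\mu\bmod1$ is within half a radius of $te_j$. This proves \eqref{eq:flip}.

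By Chernoff's bound, $H^*(\xi)\ge cms^3\ge cn\alpha^{-1.91}$ except with probability $e^{-cms}\le e^{-cn\alpha^{0.03}}$. A union bound over $\alpha^{Cn}$ net points finishes this case.

\emph{Case $J\ne\emptyset$.} Put $K=[d]\setminus J$ and $h_\mu=\exp(-\alpha^2(\rho_\mu)_-^2)$, and define
\[
p_\mu(\theta_K)=\frac1\alpha+\E\int h_\mu(\theta_K+Z_{\mu,K},\theta_J)\,d\theta_J.
\]
Then $1/\alpha\le p_\mu\le2$ and $\int p_\mu\le\frac12+C/\alpha$. By \eqref{eq:wrap}, $\E[h_\mu(\theta^*_\mu+Z_\mu)\mid\theta^*]\le p_\mu(\theta^*_{\mu,K})$.

The law of $\theta^*_\mu$ is within $C\kappa$ in total variation of the uniform law $Q$ on $\{y_\mu F>0\}$. The Gibbs inequality gives $\E_Q\log p_\mu\le I(K)+\log\int p_\mu$. So, by Lemma \ref{lem:info},
\[
\E\log p_\mu(\theta^*_{\mu,K})\le I(K)-\log2+o_g(1)\le-\frac{|J|}d\log2-2c.
\]
The function $p_\mu$ depends only on $y_\mu$ and the norms $|\xi_j|$. These range over a finite set that does not depend on $n$. By the law of large numbers, w.h.p.\ over $\theta^*$, all these net points satisfy
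\[
\prod_{\mu\notin S}p_\mu(\theta^*_{\mu,K})\le2^{-(m-k)|J|/d}e^{-c(m-k)}.
\]
Fix such a $\theta^*$. If $H^*(\xi)\le Cn\alpha^{-3}$, then $\prod_{\mu\notin S}h_\mu(\theta^*_\mu+Z_\mu)\ge e^{-Cn/\alpha}$. The number of net points with a given $J$ is at most $g^{|J|N}\alpha^{Cn}\le2^{\alpha n|J|/d}\alpha^{Cn}$. By Markov's inequality, the total failure probability is at most $\alpha^{Cn}e^{-c\alpha n}\to0$.
\end{proof}

\step{4}{The second moment} Call $v\in V$ \emph{marked} if there is a near-solution $v^*$ with $|v^*-v|\le R$ such that every near-solution $v'$ satisfies
\begin{equation}\label{eq:dich}
|v'-v^*|\le r\qquad\text{or}\qquad\min_j|v_j'-v_j^*|\ge\alpha^4.
\end{equation}
This property depends only on $(X,b)$. Define
\[
\mathcal Z=\int_Vq_{v,Y}(b+Xv)\,\mathbf 1\{v\text{ is marked}\}\,\pi_V(dv).
\]

\begin{lemma}[Moments]\label{lem:mom}
For large $n$, $\E\mathcal Z\ge\frac12$ and $\E\mathcal Z^2\le1+\Gamma_n$.
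\end{lemma}

\begin{proof}
\emph{First moment.} Since $b$ is uniform, the expectation of the integrand at $v$ has the following meaning. Run the experiment and set $b=\theta-Xv$. The expectation is the probability that the outcome is regular and $v$ is marked. By Lemma \ref{lem:reg}, it suffices to show that $v$ is marked whenever the outcome is regular, \eqref{eq:op} holds, and the conclusion of Lemma \ref{lem:iso} holds.

Let $v^*$ be the point of $V$ nearest to $v+u$. Since $u$ is tangent, $|v^*-v|\le R$ and $|v^*-v-u|\le R^2/g$. Therefore
\begin{equation}\label{eq:err}
b+Xv^*=\theta+\Delta+\mathrm{err},\qquad|\mathrm{err}|=|Y'u+X(v^*-v-u)|\le\sqrt n\,\alpha^{-2}.
\end{equation}
For $\mu\notin S$, we have $\theta_\mu+\Delta_\mu=\theta_\mu^*\in A_\mu(\kappa)$. For $\mu\in S$, we have $\tau_\mu+\nu_\mu(\sigma_\mu)\cdot\Delta_\mu=\kappa$, and so
\[
\dist(\theta_\mu+\Delta_\mu,A_\mu(\kappa))\le C(\kappa^2+|\Delta_\mu|^2).
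\]
This follows from \eqref{eq:taylor} when $|\Delta_\mu|\le c$, and it is trivial otherwise. Hence $H(v^*)\le CnR^4=Cn\alpha^{-3.8}$, and $v^*$ is a near-solution.

If $v'$ is any near-solution, \eqref{eq:err} gives $H^*(v'-v^*)^{1/2}\le\sqrt n(\alpha^{-1.85}+\alpha^{-2})<\sqrt n\,\alpha^{-1.5}$. Lemma \ref{lem:iso} then yields \eqref{eq:dich}.

\emph{Second moment.} Let $v$ and $w$ be marked, and fix a witness $v^*$ for $v$. Apply \eqref{eq:dich} to a witness for $w$. It shows that either $|w-v^*|\le R+r$ or $\min_j|w_j-v_j|\ge\alpha^3$. By Lemma \ref{lem:dens}, pairs of the first kind contribute at most $\E\mathcal Z\le1$ to $\E\mathcal Z^2$.

For a pair of the second kind, drop the indicators and condition on $Y$. This fixes both functions $q_{v,Y}$ and $q_{w,Y}$. The vector $b+Xv$ is uniform and independent of $Y'$. The difference $X(w-v)$ is a constant plus $Y'(w-v)$, whose entries are independent Gaussians with standard deviation at least $\alpha$. By \eqref{eq:wrap}, the pair $(b+Xv,b+Xw)$ has joint density at most $\Gamma_n$. Both functions have integral at most $1$, so these pairs contribute at most $\Gamma_n$.
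\end{proof}

\step{5}{From a near-solution to exact memorization} By Cauchy--Schwarz and Lemma \ref{lem:mom}, a near-solution exists with probability at least $1/(8\Gamma_n)$. Under the true law of $b$, this probability is at least $1/(8\Gamma_n^2)$.

The quantity $\min_vH(v)^{1/2}$ is a $g$-Lipschitz function of the Gaussian data. By Gaussian concentration, w.h.p.,
\begin{equation}\label{eq:near}
\min_vH(v)^{1/2}\le\sqrt n\,\alpha^{-1.85}+g\sqrt{2\log(8\Gamma_n^2)}+n^{1/4}\le2\sqrt n\,\alpha^{-1.85}.
\end{equation}
The last step uses $g\le2^\alpha$ and $\log\Gamma_n\le n\alpha de^{-\alpha^2}$. The reserved coordinates remove the remaining error.

\begin{lemma}[Correction]\label{lem:round}
Let $W$ be an $m\times N''$ standard Gaussian matrix and $M=\alpha^{0.1}$. W.h.p., for every $x\in\R^m$ with $|x|\le2\sqrt n\,\alpha^{-1.85}$, there is $w$ with $|w|=\eta$ and $\|x-Ww\|_\infty\le2M\eta$.
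\end{lemma}

\begin{proof}
Write $W=(W_0,W_1)$, where $W_0$ is the first column, and put $s=\lfloor cN''/\log\alpha\rfloor$. By the restricted isometry property of Gaussian matrices \cite[Section 10.5]{Ver}, w.h.p.\ all $s$-sparse $\lambda\in\R^m$ satisfy
\[
\tfrac12\sqrt{N''}\,|\lambda|\le|W_1^T\lambda|\le2\sqrt{N''}\,|\lambda|.
\]
Split an arbitrary $\lambda$ into blocks of $s$ coordinates, in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|\lambda\|_1/\sqrt s$. Hence
\[
|W_1^T\lambda|\ge\tfrac12\sqrt{N''}\,|\lambda|-\tfrac52\sqrt{N''/s}\,\|\lambda\|_1\ge\tfrac12\sqrt{N''}\,|\lambda|-M\|\lambda\|_1.
\]
Comparing support functions, the set $\{W_1w_1+x':|w_1|\le\eta,\ \|x'\|_\infty\le M\eta\}$ contains the centered ball of radius $\frac12\eta\sqrt{N''}\ge3\sqrt n\,\alpha^{-1.85}$.

W.h.p., $W_0=W_0'+W_0''$ with $\|W_0'\|_\infty\le M$ and $|W_0''|^2\le me^{-M^2/4}$. So both $x$ and $x-\eta W_0''$ lie in that ball. The convex set $\{w:\|x-Ww\|_\infty\le2M\eta\}$ therefore contains a point $(0,w_1)$ of norm at most $\eta$ and a point $(\eta,w_1')$ of norm at least $\eta$. The segment between them contains a point of norm $\eta$.
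\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $v$ attaining the minimum in \eqref{eq:near}. Choose $x_\mu\in\R^d$ with $b_\mu+X_\mu v+x_\mu\in A_\mu(\kappa)$ and $\sum_\mu|x_\mu|^2=H(v)$. In each branch $j$, apply Lemma \ref{lem:round} to the last block of data and the vector $(x_{\mu j})_\mu$, obtaining $w_j$. The full weight vectors $(v_j,\alpha,w_j)$ have norm exactly $g$. Their phases lie within $2\sqrt d\,\alpha^{-1.1}<\kappa$ of $A_\mu(\kappa)$, so every label is strictly correct.

All estimates were uniform in $y$. Thus $c_-(d)\ge\Lambda(gP)-\epsilon$ for large $g$. Theorem \ref{thm:upper} and $c_-\le c_+$ now give \eqref{eq:main}.
\end{proof}

\section{Specialization to particular activations}

By \eqref{eq:main}, any finite set of widths with distinct areas $P_d$ is ordered by those areas once $g$ is large. For activations of constant slope we can compare all widths at a single gain.

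\subsection{Piecewise linear activations -- $|\psi'|=1$}

Let $\psi$ be admissible with $|\psi'|=1$ outside $E$. Let $\Theta$ be uniform on $[0,1]$ and $\varphi(t)=\E e^{it\psi(\Theta)}$. Then $|\varphi(t)|\le C/|t|$, and $|\varphi(t)|<1$ for $t\ne0$. For $j\ge2$ put $p_j=\frac1{2\pi}\int|\varphi|^j$. This bounds the density of any signed sum of $j$ independent copies of $\psi(\Theta)$.

At a uniform point of $\T$, the variable $F$ has characteristic function $|\varphi|^d$, so its density at zero is $p_d$. Also $|\nabla F|=\sqrt d$, and the area of $\{F=t\}$ is continuous in $t$. The coarea formula and Laplace's method give
\begin{equation}\label{eq:Pd}
P_d=\sqrt d\,p_d,\qquad\lim_{j\to\infty}\sqrt j\,p_j=\big(2\pi\operatorname{Var}\psi(\Theta)\big)^{-1/2}.
\end{equation}

\begin{lemma}[Uniformity in the width]\label{lem:unif}
For such $\psi$, $\sup_{d\ \mathrm{even}}\big(c_+(d)-\Lambda(gP_d)\big)\le o_g(1)$.
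\end{lemma}

\begin{proof}
In this proof the constants do not depend on $d$. Since $|F(\theta)-F(\theta')|\le\sum_j|\theta_j-\theta_j'|$, we have $\mathcal D^2\ge d\sum_\mu\zeta_\mu^2$, where $g\zeta_\mu=(y_\mu F(gG_\mu))_-/\sqrt d$. So Lemma \ref{lem:crit} applies with $C'=0$ and any $P'\ge\sqrt d\,B_d$, where $B_d$ is the supremum of the density of $F(gG_\mu)$. As $\inf_dP_d>0$, it suffices to prove $\sup_dB_d/p_d\le1+o_g(1)$.

Fix a small $\epsilon$. By \eqref{eq:wrap}, for large $g$ each phase is a mixture. It is uniform with probability $1-\epsilon$, and otherwise it has density at most $2$. Conditioning on which phases are uniform gives
\[
B_d\le p_{\lceil(1-2\epsilon)d\rceil}+Ce^{-2\epsilon^2d}.
\]
By \eqref{eq:Pd}, this is at most $(1+2\epsilon)p_d$ for $d\ge d_0(\epsilon)$. For the finitely many smaller $d$, apply \eqref{eq:wrap} to the joint density of the phases.
\end{proof}

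\begin{theorem}[Triangle wave]\label{thm:tri}
Let $\psi(x)=\dist(x,\Z)$. Then, with $d$ even,
\[
c_-(2)-\sup_{d\ge4}c_+(d)\longrightarrow\tfrac12\log_2(\pi/3)=0.033\ldots\qquad(g\to\infty).
\]
Moreover, $P_4<P_6<P_8<\cdots$.
\end{theorem}

\begin{proof}
By \eqref{eq:Pd}, $P_d=2s_d$, where $s_d=\frac{2\sqrt d}\pi\int_0^\infty(\frac{\sin t}t)^d\,dt$. This is the volume of the central section of the unit cube orthogonal to its main diagonal. We have $s_2=\sqrt2$, which by Ball's theorem \cite{Ball} is the largest hyperplane section of a cube in any dimension. For $d\ge3$, the sequence $s_d$ increases strictly to $\sqrt{6/\pi}$ \cite{BFG}; the bound $s_d\le\sqrt{6/\pi}$ is due to \cite{KK}. Now apply \eqref{eq:main} and Lemma \ref{lem:unif}.
\end{proof}

The next activation shows the whole pattern observed in \cite{Sto}. For an integer $L$, take two copies of each of the tents with slopes $\pm1$ and heights $\log(L/i)$, $1\le i<L$. Place them side by side, symmetrically about $0$. Rescale both axes so that the total length is $1$, and extend periodically. We call the result the \emph{exponential zigzag} $\psi_L$.

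\begin{theorem}[Capacity decreasing in the width]\label{thm:zig}
Let $\psi=\psi_L$, with $L$ a sufficiently large constant. Then $P_2>P_4>P_6>\cdots$, and $P_d$ has a positive limit. For every even $D$ and all large $g$,
\[
c(2)>c(4)>\dots>c(D)>\sup_{d>D}c(d).
\]
As $L\to\infty$, the limiting gaps $\log_2(P_2/P_4)$ and $\lim_d\log_2(P_2/P_d)$ tend to $\frac12$ and $\frac12\log_2\pi$.
\end{theorem}

\begin{proof}
Rescaling the variable $\psi_L(\Theta)$ multiplies every $p_j$ by the same constant. So we may use the rescaled variable, whose density is proportional to $\lfloor Le^{-x}\rfloor$ on $x>0$. This density is monotone, tends to $e^{-x}$, and is at most $2e^{-x}$ for large $L$. Its characteristic function satisfies $|\varphi_L(t)|\le4/|t|$. It converges to $1/(1-it)$ uniformly on $\R$ and on the complex disc $|t|\le\frac12$. Put $u_L(s)=s^{-2}\log|\varphi_L(s)|$. By \eqref{eq:Pd}, $P_d$ is proportional to
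\[
T_d=\int_\R\exp\big(t^2u_L(t/\sqrt d)\big)\,dt.
\]

Near zero, $u_L$ is an analytic function of $s^2$ that converges to $-\frac{\log(1+s^2)}{2s^2}=-\frac12+\frac{s^2}4-\cdots$. Hence there is $s_0>0$ such that, for large $L$ and $|s|\le s_0$, we have $u_L\ge-1$ and $du_L/d(s^2)\ge\frac18$.

On $|t|\le s_0\sqrt d$, the integrand of $T_d$ therefore dominates that of $T_{d+2}$. For large $d$, the range $|t|\le1$ contributes at least $c/d^2$ to the difference. The remaining part of $T_{d+2}$ is at most $\sqrt{d+2}\int_{|s|>s_0/2}|\varphi_L|^{d+2}\le Ce^{-cd}$. These constants depend on neither $L$ nor $d$. So $T_d>T_{d+2}$ for all $d\ge d_0$ and all large $L$.

For each fixed $d$, dominated convergence gives $T_d\to\int(1+t^2/d)^{-d/2}\,dt$ as $L\to\infty$. This limit is strictly decreasing in $d$, which handles $d<d_0$. It equals $\sqrt2\pi$ for $d=2$ and $\pi$ for $d=4$. The variance tends to $1$, so $\lim_dT_d\to\sqrt{2\pi}$. The statement on capacities follows from \eqref{eq:main} and Lemma \ref{lem:unif}.
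\end{proof}

\subsection{Curved activations -- $\psi(x)=\cos2\pi x$ and $\psi(x)=\dist(x,\Z)^2$}

For both activations, the boundary at $d=2$ is the pair of diagonals $\theta_1=\pm\theta_2$. So $P_2=2\sqrt2$.

\begin{theorem}[Cosine and periodized square]\label{thm:cos}
(i) For the cosine and every even $d\ge4$, we have $c(2)>c(d)$ for all large $g$.
(ii) For the periodized square and every sufficiently large even $d$, we have $c(d)>c(2)$ for all large $g$.
\end{theorem}

\begin{proof}
(i) Rescale the period to $2\pi$, so that the area per unit volume is $P_d/(2\pi)$. Let $p$ be the density of $F$, and let $\tilde p(t)=p(t)\,\E[|\nabla F|^2\mid F=t]$. Their Fourier transforms are $J_0(s)^d$ and $dJ_0(s)^{d-1}J_1(s)/s$, where $J_0,J_1$ are Bessel functions. Both are integrable, so $p$ and $\tilde p$ are continuous.

By the coarea formula and Cauchy--Schwarz, almost every level set has area at most $\sqrt{p(t)\tilde p(t)}$ per unit volume. Compact pieces of $\Sigma^\circ$ show that the area is lower semicontinuous at $t=0$. Hence
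\[
P_d^2\le4\cdot\sqrt d\int_0^\infty J_0^d\,ds\cdot\sqrt d\int_0^\infty J_0^{d-1}\frac{J_1}s\,ds.
\]
Let $j_0>2.4$ be the first zero of $J_0$. On $[0,j_0]$, the product formulas give $0\le J_0\le e^{-s^2/4}$ and $0\le J_1/s\le\frac12e^{-s^2/8}$. For all $s>0$ we have the classical bound $J_0^2\le2/(\pi s)$. Since $J_1=-J_0'$, integration by parts gives $\int_{j_0}^\infty J_0^{d-1}J_1/s=-\frac1d\int_{j_0}^\infty J_0^d/s^2\le0$. For $d\ge4$, the two factors are therefore at most
\[
\sqrt\pi+2\int_{2.4}^\infty\Big(\frac2{\pi s}\Big)^2ds<2.1102
\qquad\text{and}\qquad
\frac12\sqrt{\frac{\pi d}{d-1/2}}\le\sqrt{\frac{2\pi}7}<0.9475.
\]
Their product is less than $2$, so $P_d^2<8=P_2^2$.

(ii) Folding $\T$ onto $[0,\frac12]^d$ and rescaling shows that $P_d$ is twice the area of $\{(u,u')\in[0,1]^{d/2}\times[0,1]^{d/2}:|u|=|u'|\}$. Thus $P_d=2\sqrt2\int p^2$, where $p$ is now the density of $|U|$ for $U$ uniform on $[0,1]^{d/2}$. By the central limit theorem, $|U|-\sqrt{d/6}$ converges in law to $\mathcal N(0,\frac1{15})$. The $L^2$ norm is weakly lower semicontinuous, so $\liminf_d\int p^2\ge\sqrt{15/(4\pi)}>1$.
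\end{proof}

\section{Conclusion}

We determined the capacity of fixed width TCMs with even periodic activations, up to an additive error that vanishes at large gain. It depends on the activation and the width only through the area of the decision boundary. In this regime the partially lifted bound of \cite{Sto} is sharp, although the problem is far from convex. The two effects suggested by the bounds of \cite{Sto} do occur for the true capacity: two hidden neurons can be optimal, and widening can steadily reduce what a fixed number of weights can store. Whether they occur depends on the activation.

Our proof establishes that memorizing weights exist, and it gives no efficient way to find them. It also relies on the solution cells being small. It therefore does not reach activations of bounded capacity such as $x^2$, for which showing that $d=2$ is optimal would take a different lower bound.

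\end{document}
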